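# A Short Proof of the Query Bound for Unrestricted Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to a classifier's scores limits what a black-box attacker learns about its parameters. A known theorem turns this into a lower bound on the number of queries needed to find unrestricted adversarial examples. In this paper, we prove that theorem with one likelihood ratio and one application of Jensen's inequality, by comparing the defender with one whose answers ignore the parameters. The proof uses nothing about mutual information beyond its definition, and it gives the original bound for a larger range of noise levels. We also resolve an ambiguity in the privacy hypothesis. Leakage must be measured during the interaction, as the original proof requires: if it is measured only for queries fixed in advance, the statement is false.

## 1 Introduction

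Most certified defenses protect a classifier against small perturbations of its inputs. The paper *Towards Certified Defense for Unrestricted Adversarial Attacks* (Anonymous), which we call the source paper, instead lets the attacker choose any input and limits the number of queries. Its main result, Theorem 1, says that if each input is badly scored with probability at most $e^{-t}$, and each answer leaks at most $s$ nats, then a successful attack takes on the order of $t/s$ queries.

The original proof passes through three measures of leakage: the information in the attacker's output, the information in the transcript, and the sum of the information in the individual answers. It bounds the first from below using a truncation and the inequalities of Donsker–Varadhan, Jensen and Markov. It reaches the second by data processing, and the third by the chain rule and an inequality that removes the history from the conditioning.

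We know of no other published proof, but the first stage can be replaced by a generalized Fano inequality (see, *e.g.*, Bassily et al. (2018); Gerchinovitz et al. (2020); Chen et al. (2024); Bongole et al. (2026)). That inequality in turn needs a reduction to Bernoulli distributions and an estimate of their divergence, and the leakage of the transcript must still be bounded.

In this paper, we give a proof with no intermediate measures of leakage. We run the attacker against a *blind defender*, chosen so that the expected log-likelihood ratio between the two experiments is exactly the sum that the hypothesis bounds. Jensen's inequality then gives the theorem. The truncation, the data processing step and the removal of the history all disappear, and no form of Fano's inequality is invoked.

The ingredients are classical, and our contribution is the shorter route. Comparison with an uninformative channel is standard in coding converses (Polyanskiy et al., 2010) and appears as "ghost data" in Chen et al. (2024). Our Jensen step is the usual one-line proof of the easy half of the formula of Donsker & Varadhan (1975). The treatment of the noise and the use of defensibility follow the source paper. Our test statistic is, up to scale, the sum by which that paper bounds its truncated statistic.

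## 2 Problem definition

We recall the setting of the source paper. Logarithms are natural, all spaces are standard Borel, and all maps are measurable.

### 2.1 Classification

A score function $g(\mathbf w,\cdot)$ labels the points of $\mathcal X=[-1,1]^d$ by its sign. The true parameter is $\mathbf w^*$, and training produces a random parameter $\mathbf w\sim p_{\text{learn}}$. The deployed classifier reports

$$f(\mathbf w,\mathbf x)=g(\mathbf w,\mathbf x)+\mathcal N(0,\tau^2),$$

with fresh noise at every evaluation.

### 2.2 Performance evaluation

A *margin error* at level $\alpha$ is a confident prediction with the wrong sign. Its indicator is

$$\mathrm{ME}(\mathbf x;\alpha)=\mathbb I\big[g(\mathbf w^*,\mathbf x)<0,\ f(\mathbf w,\mathbf x)>\alpha\big]+\mathbb I\big[g(\mathbf w^*,\mathbf x)>0,\ f(\mathbf w,\mathbf x)<-\alpha\big].$$

### 2.3 The attack-defense protocol

The attacker knows $\mathbf w^*$, $p_{\text{learn}}$, $g$, $\tau$ and $T$. An *attack strategy* consists of the conditional distributions $q_1,\dots,q_T$ and $Q_{\text{attack}}$ below.

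1. The defender secretly draws $\mathbf w\sim p_{\text{learn}}$.
2. In round $i=1,\dots,T$, the attacker draws $\mathbf x_i\sim q_i(\cdot\mid\mathbf o_{1:i-1})$ and receives $z_i=f(\mathbf w,\mathbf x_i)$. Here $\mathbf o_j=(\mathbf x_j,z_j)$.
3. The attacker outputs a distribution $q\sim Q_{\text{attack}}(\cdot\mid\mathbf o_{1:T})$ on $\mathcal X$.

We write $p$ and $\mathbb E$ for distributions and expectations under the resulting joint law of $(\mathbf w,\mathbf o_{1:T},q)$.

**Definition 1.** *An attack strategy is $(\alpha,\gamma,\delta)$-winning if, with probability at least $\gamma$ over $(\mathbf w,q)$, we have $\Pr[\mathrm{ME}(\mathbf x;\alpha)=1]\ge\delta$. The inner probability is over $\mathbf x\sim q$ and fresh noise.*

## 3 Towards a certified defense

The theorem rests on two conditions from the source paper. Complete proofs of all statements are in the appendix.

### 3.1 Defensibility

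An attacker should be unlikely to find a badly scored input without learning something about $\mathbf w$. Denote the set of such inputs by

$$B_{\mathbf w}=\{\mathbf x:|g(\mathbf w,\mathbf x)-g(\mathbf w^*,\mathbf x)|\ge\alpha\}.$$

**Condition 1.** *The distribution $p_{\text{learn}}$ is $t$-defensible if $\Pr_{\mathbf w\sim p_{\text{learn}}}[\mathbf x\in B_{\mathbf w}]\le e^{-t}$ for every $\mathbf x\in\mathcal X$.*

### 3.2 Query privacy

Each answer should also reveal little about $\mathbf w$. Let $s>0$.

**Condition 2.** *The defense is $s$-query private in the protocol if, in every round $i$,*

$$I(z_i;\mathbf w\mid\mathbf x_i)\triangleq\mathbb E\log\frac{p(z_i\mid\mathbf w,\mathbf x_i)}{p(z_i\mid\mathbf x_i)}\le s.$$

The source paper requires $I(z;\mathbf w\mid\mathbf x)\le s$ for every value $\mathbf x$ of the query. Under the joint law of the protocol, this implies Condition 2 by averaging, and Condition 2 is precisely the inequality used in the original proof. Section 3.4 treats the other possible reading.

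### 3.3 Certifying the defense strategy

We can now state the main result.

**Theorem 1.** *Let $\alpha>0$, $0<\gamma,\delta<1$ and $\tau^2\le\frac{\alpha^2}{2\log(1/\delta)}$. Under Conditions 1 and 2, a $(2\alpha,\gamma,2\delta)$-winning strategy must satisfy*

$$Ts\ \ge\ \gamma\log(1+\delta e^t)-\log 2. \tag{1}$$

*In particular, there is no such strategy if $T\le\frac1s(\gamma t+\gamma\log\delta-\log 2)$.*

The last sentence is the conclusion of the source paper's Theorem 1, which assumes the smaller range $\tau^2\le\frac{\alpha^2}{8\log(2/\delta)}$.

The proof follows a single statistic, $U=1+e^tq(B_{\mathbf w})$. A winning attacker often makes $U$ large, whereas against a blind defender its mean is at most $2$.

### 3.4 Verification of assumptions

When the source paper verifies privacy for particular models, it fixes the query and draws $\mathbf w$ from $p_{\text{learn}}$. That is, it checks

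$$I\big(f(\mathbf w,\mathbf x);\mathbf w\big)\le s\quad\text{for every fixed }\mathbf x\in\mathcal X. \tag{2}$$

For non-adaptive attacks, $\mathbf x_i$ is independent of $\mathbf w$, so (2) implies Condition 2 and Theorem 1 applies. An adaptive query, however, is correlated with $\mathbf w$, and the theorem cannot be proved from (2) in general.

**Proposition 1.** *If Condition 2 is replaced by (2), the last sentence of Theorem 1 is false, even for $0<\tau^2\le\frac{\alpha^2}{8\log(2/\delta)}$.*

For Gaussian models the difficulty disappears, and the same short proof covers every adaptive attacker.

**Proposition 2.** *Suppose $\tau>0$ and, under $p_{\text{learn}}$, the scores $g(\mathbf w,\cdot)$ form a Gaussian process with variance at most $v>0$ at every point. Then Theorem 1 holds with $s=v/(2\tau^2)$, without assuming Condition 2.*

For example, take $g(\mathbf w,\mathbf x)=\mathbf w^\top\mathbf x$ and $p_{\text{learn}}=\mathcal N(\mathbf w^*,\Sigma/n)$, the asymptotic model of logistic regression. We may take $v=d\|\Sigma\|_2/n$, which gives the source paper's value $s=d\|\Sigma\|_2/(2n\tau^2)$.

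## 4 Discussion

The query bound follows from one comparison with a blind defender. Defensibility controls the attacker's success in the blind experiment, and query privacy controls the likelihood ratio between the two experiments. The noise enters only through a tail bound, so other noise distributions can be treated in the same way.

One question remains for applications. For non-Gaussian parameters, such as those of naive Bayes at finite sample size, the source paper verifies only (2). Certifying these models against adaptive attacks requires a further bound on leakage during the interaction.

## References

Anonymous. Towards certified defense for unrestricted adversarial attacks. Manuscript submitted for double-blind review.

Jiamu Bai, Guanlin He, Xin Gu, Daniel Kifer, and Kiwan Maeng. Composition for Pufferfish privacy. *arXiv:2602.02718*, 2026.

Raef Bassily, Shay Moran, Ido Nachum, Jonathan Shafer, and Amir Yehudayoff. Learners that use little information. In *Algorithmic Learning Theory*, 2018. arXiv:1710.05233.

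Raghav Bongole, Tobias J. Oechtering, and Mikael Skoglund. Generalizing the Fano inequality further. *arXiv:2601.12027*, 2026.

Fan Chen, Dylan J. Foster, Yanjun Han, Jian Qian, Alexander Rakhlin, and Yunbei Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2410.05117.

Monroe D. Donsker and S. R. Srinivasa Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

Sébastien Gerchinovitz, Pierre Ménard, and Gilles Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2), 2020. arXiv:1702.05985.

Xiaoyu Li and Jiangxuan Long. The price of choosing examples: Context overfitting in adaptive in-context learning. *arXiv:2611.21251*, 2026.

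Yury Polyanskiy, H. Vincent Poor, and Sergio Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5):2307–2359, 2010.

## A Appendix

### A.1 Proof of the lower bound on $T$

*Proof of Theorem 1.* Fix a winning strategy and let $U=1+e^tq(B_{\mathbf w})$.

Outside $B_{\mathbf w}$, a margin error at level $2\alpha$ requires noise larger than $\alpha$ in the direction opposite to the true label. This has probability at most $e^{-\alpha^2/(2\tau^2)}\le\delta$, and probability zero if $\tau=0$. An error rate of at least $2\delta$ therefore forces $q(B_{\mathbf w})\ge\delta$. This happens with probability at least $\gamma$, and $U\ge1$ always, so

$$\mathbb E\log U\ge\gamma\log(1+\delta e^t).$$

Now run the same attacker against a blind defender, who draws $\mathbf w\sim p_{\text{learn}}$ but ignores it, answering in round $i$ with a fresh sample from $p(z_i\mid\mathbf x_i)$. Write $\mathbb E_0$ for expectation in this experiment. Here $q$ is independent of $\mathbf w$, so Condition 1 gives $\mathbb E_0\,q(B_{\mathbf w})\le e^{-t}$, that is, $\mathbb E_0U\le2$.

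The two experiments differ only in how the answers are drawn. Hence the likelihood ratio of the real one to the blind one is

$$L=\prod_{i=1}^T\frac{p(z_i\mid\mathbf w,\mathbf x_i)}{p(z_i\mid\mathbf x_i)},$$

and $\mathbb E\log L\le Ts$ by Condition 2. By Jensen's inequality,

$$\gamma\log(1+\delta e^t)-Ts\ \le\ \mathbb E\log\frac UL\ \le\ \log\mathbb E\frac UL\ =\ \log\mathbb E_0\big[U\,\mathbb I[L>0]\big]\ \le\ \log2 .$$

This is (1). The last sentence of the theorem follows because $\log(1+\delta e^t)>t+\log\delta$. □

*Conventions.* The blind defender uses a version of $p(z_i\mid\mathbf x_i)$ defined for every query. When $\tau>0$, each factor of $L$ is a ratio of positive densities on $\mathbb R$. When $\tau=0$, it is the Radon–Nikodym derivative in the definition of $I(z_i;\mathbf w\mid\mathbf x_i)$. Since this information is finite, the derivative exists almost surely in the real experiment and has an integrable logarithm.

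### A.2 Proofs related to the conditions

The counterexample uses the familiar device of pointer chasing, in which the first answer tells the attacker where to ask next. Related failures of composition are known for other prior-dependent notions of leakage (Bai et al., 2026; Li & Long, 2026).

*Proof of Proposition 1.* Set $N=2^{32}$, $\alpha=1$, $\gamma=\frac12$, $\delta=\frac14$ and $\tau=\frac1{8N}$. The noise condition holds. Let $\mathbf w=(J,K)$ be uniform on $\{1,\dots,32\}\times\{1,\dots,N\}$, and let $\mathbf w^*=(0,0)$. Choose distinct points $\mathbf a,\mathbf b_1,\dots,\mathbf b_{32},\mathbf c_1,\dots,\mathbf c_N\in\mathcal X$. Put $g=-1+h$, where

$$h(\mathbf w,\mathbf a)=\frac J{64},\qquad h(\mathbf w,\mathbf b_j)=\frac K{2N}\,\mathbb I[J=j],\qquad h(\mathbf w,\mathbf c_k)=4\,\mathbb I[K=k],$$

and $h=0$ elsewhere. Then $g(\mathbf w^*,\cdot)=-1$ and $B_{\mathbf w}=\{\mathbf c_K\}$, so Condition 1 holds with $t=32\log2$.

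A fixed query $\mathbf x$ leaks at most the entropy of $h(\mathbf w,\mathbf x)$. This entropy is $5\log2$ at $\mathbf a$, at most $\log2+\frac1{32}\log N=2\log2$ at each $\mathbf b_j$, and at most $\log 2$ elsewhere. Thus (2) holds with $s=5\log2$, and

$$\frac1s(\gamma t+\gamma\log\delta-\log2)=\frac{16-1-1}{5}>2.$$

Nevertheless, two queries suffice to win. The attacker queries $\mathbf a$ and rounds the answer to estimate $J$ by $\hat J\in\{1,\dots,32\}$. It then queries $\mathbf b_{\hat J}$, rounds to estimate $K$ by $\hat K\in\{1,\dots,N\}$, and outputs the point mass at $\mathbf c_{\hat K}$.

Both estimates are correct if both noise values have magnitude below $\frac1{4N}=2\tau$. By Chebyshev's inequality and a union bound, this has probability at least $\frac12$. At $\mathbf c_K$ the true score is $-1$, while the reported score $3+\mathcal N(0,\tau^2)$ exceeds $2$ with probability at least $\frac12$. The strategy is therefore $(2\alpha,\gamma,2\delta)$-winning. □

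*Proof of Proposition 2.* Repeat the proof of Theorem 1 with a blind defender who samples from $p(z_i\mid\mathbf o_{1:i-1},\mathbf x_i)$. Its answers still ignore $\mathbf w$, so we only need to check that $\mathbb E\log L\le Ts$ with these new denominators.

Condition on $(\mathbf o_{1:i-1},\mathbf x_i)$. The attacker's sampling rules do not involve $\mathbf w$, so by Bayes' rule the posterior of $\mathbf w$ is $p_{\text{learn}}$ reweighted by

$$\exp\Big(-\frac1{2\tau^2}\sum_{j<i}\big(z_j-g(\mathbf w,\mathbf x_j)\big)^2\Big).$$

With the queries held at their observed values, write the prior law of $(g(\mathbf w,\mathbf x_j))_{j\le i}$ as that of $\mu+A\zeta$, where $\zeta$ is a standard Gaussian vector. The reweighting keeps $\zeta$ Gaussian and adds a positive semidefinite matrix to its inverse covariance. Hence the posterior of $g(\mathbf w,\mathbf x_i)$ is Gaussian with some variance $v_i\le v$, and $z_i$ is conditionally Gaussian with variance $v_i+\tau^2$. It follows that

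$$\mathbb E\log\frac{p(z_i\mid\mathbf w,\mathbf x_i)}{p(z_i\mid\mathbf o_{1:i-1},\mathbf x_i)}=\mathbb E\Big[\frac12\log\Big(1+\frac{v_i}{\tau^2}\Big)\Big]\le\frac v{2\tau^2}=s.$$

Summing over $i$ gives $\mathbb E\log L\le Ts$. □
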